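\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\vol}{\operatorname{vol}}

\title{Heavy-Tailed Neural Network Field Theories:\\ Virasoro Symmetry and Masur--Veech Volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive Virasoro symmetry in non-Gaussian width limits of neural networks. The neurons are independent simple poles, uniformly distributed in a bounded domain, with isotropic output weights of tail index $0<\alpha<2$. The stress tensor is an ordered limit of random variables of the network. In a generic background of one or more vertex operators, its correlations of all orders obey the Virasoro Ward identities with $c=48/\alpha^2-24/\alpha+2$. Every $c>2$ occurs. A converse holds for limits of independent, identically distributed neurons that have a clustering sector of linear observables invariant under univalent maps. Up to ultralocal noise and a homogeneous solution of the field equation, these limits are free bosons, their currents, or pole networks. At $\alpha=1$ the central charge is $26$, and the ensemble defines a canonical measure on the moduli space of curves. For $2g+n\ge4$ its total mass, which we take as the string amplitude, is an explicit multiple of the Masur--Veech volume of quadratic differentials.
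\end{abstract}

\section{Introduction}

We construct non-Gaussian conformal fields as width limits of networks whose neurons are simple poles. The output weights have a power-law tail of index $\alpha\in(0,2)$. A nonlinear local readout of the network is a holomorphic field of weight $2/\alpha$, and its product with the network gives a stress tensor. This stress tensor obeys the Ward identities of two-dimensional conformal field theory \cite{BPZ}, with a central charge determined by the tail of the prior:
\begin{equation}
c=\frac{48}{\alpha^2}-\frac{24}{\alpha}+2 .
\label{eq:c}
\end{equation}

Neural network field theory defines a field by an architecture and a parameter law \cite{HMS,Halverson}, and finds its symmetries in parameter space \cite{MSH}. Embedding-space architectures give global conformal symmetry \cite{HNT}. Robinson obtained the Virasoro algebra by Fock quantization of the Gaussian limit of a Fourier network \cite{Robinson}, and Frank and Halverson computed tree-level string amplitudes from a related limit \cite{FH}. Liouville theory \cite{FHM} and WZW currents \cite{CRS} have since been built by reweighting free neural fields or by forming composites of them. In these Virasoro constructions the underlying sum of neurons becomes a free field. Its non-Gaussian corrections vanish in the limit in which the symmetry appears. Heavy-tailed weights are known to give stable width limits instead \cite{Neal,DerLee}. For scalars, however, conformal invariance, a domain Markov property and a moment of order greater than one force Gaussianity \cite{BPR}. We ask whether a sum of independent neurons with finitely many parameters each can stay non-Gaussian and carry the Virasoro algebra.

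It can, once the field has spin. Theorem~\ref{thm:ward} proves the Ward identities for any number of insertions of $T$ and $\bar T$, in a bounded domain and a generic vertex background. All correlations are ordered limits of expectations of bounded random variables. The central term is thus computed in the ensemble, with no separate quantization step.

Theorem~\ref{thm:class} shows that the pole architecture is forced when the symmetry is realized linearly. It applies to any limit of independent, identically distributed neurons with a nonzero space of linear observables that clusters and is invariant in law under univalent maps. No activation function, moment bound or field equation is assumed. Apart from ultralocal noise and homogeneous solutions, the only fields that occur are the free boson of \cite{Robinson}, its current, and the pole networks. Fields whose symmetry is visible only in nonlinear observables are outside this statement.

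For Cauchy tails, $\alpha=1$, equation~\eqref{eq:c} gives the critical value $c=26$. On a closed surface, the probability density for the poles to assemble into a global vector field is then a measure on moduli space. Theorem~\ref{thm:string} evaluates its total mass for $2g+n\ge4$. The result is finite, and is an explicit multiple of the Masur--Veech volume.

Section~\ref{sec:arch} defines the ensemble, and section~\ref{sec:vir} derives its Virasoro algebra. Section~\ref{sec:class} states the converse, and section~\ref{sec:string} treats the critical network. The readout estimates, the proof of the converse and a computation in period coordinates are in the appendices.

Several ingredients have earlier sources. Conformally invariant non-Gaussian solutions of the stochastic Cauchy--Riemann equation were studied by Albeverio, Iwata and Kolsrud \cite{AIK}. The limiting field is of this type, and we claim no novelty for its definition or its covariance. Ribault introduced a path integral with interaction $(-\beta\bar\beta)^m e^{2b\phi}$ \cite{Ribault}, in which exponential vertices localize $\beta$ to a rational function as in \cite{HS}. Our correlations have the same structure, with shifted weights in place of the Liouville field. Quasiconformal variations were used to prove the Liouville Ward identities in \cite{KO}. A stress tensor for a Poisson ensemble was derived for the Brownian loop soup \cite{CFGK}, where each loop carries infinitely many parameters. The Masur--Veech volumes themselves are known \cite{AEZ,DGZZ,CMS}.

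\section{Pole architectures and heavy-tailed ensembles}
\label{sec:arch}

\subsection{The width limit}

Fix a bounded domain $\Omega\subset\C$ and $0<\alpha<2$, and put $\lambda=2/\alpha>1$. The network is
\begin{equation}
\gamma_N(z)=\frac1{N^{1/\alpha}}\sum_{j=1}^N\frac{a_j}{z-w_j}.
\label{eq:net}
\end{equation}
All parameters are independent. The $w_j$ are uniform in $\Omega$. The $a_j\in\C$ have a common rotation-invariant law for which $r^\alpha\,\mathbb P(|a|>r)$ has a finite positive limit as $r\to\infty$. We write $d^2w$ for Lebesgue measure and set
\begin{equation}
\xi_N(q)=N^{-1/\alpha}\sum_j a_jq(w_j),\qquad \ee(x)=e^{x-\bar x}.
\end{equation}

The tail condition gives $G(p):=1-\E\,\ee(pa)\sim C|p|^\alpha$ as $p\to0$, for some $C>0$ \cite[ch.~XVII]{Feller}. In particular $G(p)/|p|^\alpha$ is bounded. For $q\in L^\alpha(\Omega)$, dominated convergence yields
\begin{equation}
\E\,\ee(\xi_N(q))=\Bigl[1-\frac1{|\Omega|}\int_\Omega G(N^{-1/\alpha}q)\,d^2w\Bigr]^N\longrightarrow F(q):=e^{-\mu A(q)},
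\label{eq:F}
\end{equation}
where
\begin{equation}
A(q)=\int_\Omega|q|^\alpha\,d^2w,\qquad \mu=C/|\Omega|.
\end{equation}
Thus the finite-dimensional laws of $\xi_N$ converge to those of an isotropic $\alpha$-stable white noise $\xi$. The limiting network is
\begin{equation}
\gamma(z)=\xi\Bigl(\frac1{z-\cdot}\Bigr),\qquad \gamma(f)=\xi(\cC f),\qquad \cC f(w)=\int\frac{f(z)}{z-w}\,d^2z .
\end{equation}
It has point values because $\alpha<2$, and it satisfies $\bar\partial\gamma=\pi\xi$.

The vertex operators $V_p(z)=\ee(p\gamma(z))$ need no renormalization. Their correlations are
\begin{equation}
\E\prod_{i=1}^nV_{p_i}(z_i)=e^{-\mu A(q_0)},\qquad q_0(w)=\sum_{i=1}^n\frac{p_i}{z_i-w}.
\label{eq:vertex}
\end{equation}
Here $A(q_0)$ is the area of $\Omega$ in the flat cone metric $|q_0|^{2/\lambda}|dw|^2$.

\subsection{Conformal maps on parameter space}

For a univalent map $\psi$ on a disc $D$,
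\begin{equation}
\int_D\bigl|(q\circ\psi)\,(\psi')^\lambda\bigr|^\alpha\,d^2w=\int_{\psi(D)}|q|^\alpha\,d^2w,
\label{eq:iso}
\end{equation}
because $\alpha\lambda=2$. In parameter space, this says that $(w,a)\mapsto(\psi(w),\psi'(w)^\lambda a)$ preserves the limiting neuron intensity $d^2w\,d^2a/|a|^{2+\alpha}$. Hence $\xi$ has conformal weights $(1-\lambda,1)$, and $\gamma$ has weights $(1-\lambda,0)$ up to a holomorphic term.

The field extends to the plane at fixed $\mu$. Take $\xi$ on $\C$, and for $|w|>1$ multiply the feature $1/(z-w)$ by $(z/w)^k$, with an integer $k>\lambda-1$. Smeared features then lie in $L^\alpha(\C)$ and depend continuously on the test function. Minlos' theorem gives a random distribution $\gamma$ with $\bar\partial\gamma=\pi\xi$. We call it the planar pole network.

\section{From heavy tails to the Virasoro algebra}
\label{sec:vir}

\subsection{Local readouts and the stress tensor}

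Let $X=\prod_{i=1}^nV_{p_i}(z_i)$, with $n\ge1$, distinct $z_i\in\Omega$ and $p_i\neq0$. We call $X$ \emph{regular} if the zeros of $q_0$ in $\Omega$ are simple and none lies on $\partial\Omega$. This is the genericity condition used below; it always holds for $n=1$. Let $\Omega^\circ$ be $\Omega$ with the zeros and poles of $q_0$ removed.

The network has infinite variance, so we read it out through the bounded variable
\begin{equation}
\gamma^\sigma(f)=\gamma(f)\,e^{-\sigma|\gamma(f)|^2}.
\end{equation}
A second readout depends on the sum of the residues in the disc $B(w,\epsilon)$:
\begin{equation}
\beta^\epsilon(w)=-\frac{\lambda e^{\pi\mu}}{\pi\mu}\int_0^{2\pi}\frac{d\theta}{2\pi}\;b_\theta\,\ee\bigl(b_\theta\,\xi(\one_{B(w,\epsilon)})\bigr),\qquad b_\theta=\epsilon^{-\lambda}e^{i\theta}.
\label{eq:beta}
\end{equation}
At finite width, $\xi_N(\one_B)=\frac1{2\pi i}\oint_{\partial B}\gamma_N\,dz$. So $\beta^\epsilon$ is a bounded local function of the network output. Barred fields denote complex conjugates.

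For a product of $X$ with these readouts, define
\begin{equation}
\langle\,\cdots\rangle=\lim_{\epsilon\to0}\,\lim_{\sigma\to0}\,\lim_{N\to\infty}\E[\,\cdots].
\label{eq:limits}
\end{equation}
Take $f_j\in C_c^\infty(\Omega^\circ)$, and distinct points $w_k,w'_l\in\Omega^\circ$ outside their supports. Put
\begin{equation}
q_s=q_0+\sum_js_j\,\cC f_j,\qquad H(q)=\prod_kq(w_k)\prod_l\bigl(-\overline{q(w_l')}\bigr).
\end{equation}
Appendix~\ref{app:readout} shows that the limits exist and that, for disjoint index sets $I$ and $J$,
\begin{equation}
\Bigl\langle X\prod_k\beta(w_k)\prod_l\bar\beta(w_l')\prod_{j\in I}\gamma(f_j)\prod_{j\in J}\overline{\gamma(f_j)}\Bigr\rangle=D_s\bigl[H(q_s)F(q_s)\bigr],
\label{eq:master}
\end{equation}
where $D_s=\prod_{j\in I}\partial_{s_j}\prod_{j\in J}(-\partial_{\bar s_j})$, evaluated at $s=0$.

Leibniz' rule expands \eqref{eq:master} as a sum over partial pairings. A pair $\beta(w)\gamma(z)$ contributes $1/(z-w)$, and a barred pair contributes its conjugate. An unpaired $\beta$ contributes $q_0(w)$, and an unpaired $\bar\beta$ contributes $-\overline{q_0(w)}$. The unpaired $\gamma$'s and $\bar\gamma$'s contribute a derivative of $F$. By appendix~\ref{app:area}, this derivative has a kernel that is smooth at distinct points of $\Omega^\circ$, and smooth in $(p_i,z_i)$. We may therefore insert $\gamma(z)$ at points. Moreover, the correlations of
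\begin{equation}
{:}\beta(w)\gamma(z){:}\;=\;\beta(w)\gamma(z)-\frac1{z-w}
\end{equation}
are smooth across $z=w$, also when several such products are present. Define
\begin{equation}
T(y)=\mathcal B\;{:}\beta(w)\gamma(z){:}\,,\qquad \mathcal B=\bigl[(1-\lambda)\partial_w-\lambda\partial_z\bigr]_{w=z=y},
\label{eq:T}
\end{equation}
and define $\bar T$ by conjugation. This has the form of a first-order stress tensor. Here, however, $\gamma$ is not holomorphic even at separated points, so the conservation of $T$ has to be proved.

\subsection{Ward identities and the central charge}

\begin{theorem}
\label{thm:ward}
Let $0<\alpha<2$, let $\Omega$ be bounded, and let $X$ be regular. Let $Y$ be the product of $X$ with finitely many of the fields $\beta,\bar\beta,\gamma,\bar\gamma,T,\bar T$ at distinct points of $\Omega^\circ$. Then $y\mapsto\langle T(y)Y\rangle$ extends to a meromorphic function on $\Omega$, with poles only at the insertions. Its polar parts are
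\begin{align}
T(y)\mathcal O(z)&\sim\frac{h_{\mathcal O}\,\mathcal O(z)}{(y-z)^2}+\frac{\partial\mathcal O(z)}{y-z},\\
T(y)T(z)&\sim\frac{c/2}{(y-z)^4}+\frac{2T(z)}{(y-z)^2}+\frac{\partial T(z)}{y-z},\qquad T(y)\bar T(z)\sim0 .
\end{align}
Here $h_{\mathcal O}=\lambda,\ 1-\lambda,\ 0,\ 0,\ (1-\lambda)p\,\partial_p$ for $\mathcal O=\beta,\gamma,\bar\beta,\bar\gamma,V_p$ respectively, and $c=12\lambda^2-12\lambda+2$. The conjugate statements hold for $\bar T$.
\end{theorem}

The proof has three steps. Let $S$ be the finite set consisting of the insertion points and the zeros of $q_0$ in $\Omega$. Take $v\in C_c^\infty(\Omega)$ holomorphic near $S$, and put $\rho=\bar\partial v$. Let $\delta_v$ be the derivation given by
\begin{equation}
\delta_v\mathcal O=(v\partial+v'h_{\mathcal O})\mathcal O,\qquad
\delta_vT=(v\partial+2v')T+\frac c{12}v''',\qquad \delta_v\bar T=v\partial\bar T .
\end{equation}
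We will establish
\begin{equation}
\frac1\pi\int\rho(y)\,\langle T(y)Y\rangle\,d^2y=-\langle\delta_vY\rangle .
\label{eq:ward}
\end{equation}

First suppose that $Y$ contains no stress tensor. Smear each $\gamma$ and $\bar\gamma$ over a small disc near which $v$ is holomorphic, and use \eqref{eq:master}. For small $t\in\C$, the map $\psi_t(w)=w+tv(w)$ is a diffeomorphism of $\Omega$. Set
\begin{equation}
q_{s,t}=(q_s\circ\psi_t)\,(\partial\psi_t)^\lambda .
\end{equation}
The Jacobian of $\psi_t$ is $|\partial\psi_t|^2-|t\rho|^2$. Since $\alpha\lambda=2$,
\begin{equation}
A(q_{s,t})=A(q_s)+|t|^2\int|q_s\circ\psi_t|^\alpha|\rho|^2\,d^2w .
\label{eq:stationary}
\end{equation}
Hence $\partial_t$ at $t=0$ acts only on the factor $H$ in $(HF)(q_{s,t})$. It replaces $q_s(w_k)$ by $(v\partial+\lambda v')q_s(w_k)$, and it annihilates the conjugate factors, as does $v\partial$. Therefore $D_s\partial_t(HF)(q_{s,t})$ is the part of $\langle\delta_vY\rangle$ in which $\delta_v$ acts on $\beta$ and $\bar\beta$.

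We compute the same derivative a second way. The function $q_{s,t}$ vanishes at infinity, so it is the Cauchy transform of its source $-\bar\partial q_{s,t}/\pi$. By appendix~\ref{app:area}, $HF$ is a smooth function of the pole data and of the bounded part of the source. The chain rule gives three contributions.
\begin{enumerate}
\item The pole $z_i$ moves to $z_i^t=\psi_t^{-1}(z_i)$, and $p_i$ becomes $p_i\,\psi_t'(z_i^t)^{\lambda-1}$. Both are holomorphic in $t$. The derivative inserts $-\delta_vV_{p_i}$.
\item The source $f_j$ becomes $(f_j\circ\psi_t)(\psi_t')^\lambda\overline{\psi_t'}$. After a change of variables, this replaces $\gamma(z)$ by $\psi_t'(z^t)^{\lambda-1}\gamma(z^t)$ with $z^t=\psi_t^{-1}(z)$, and $\bar\gamma(z)$ by the conjugate expression. The derivative inserts $-\delta_v\gamma$ or $-\delta_v\bar\gamma$.
\item On the support of $\rho$ there is a new source, $-\frac t\pi(\rho\,q_s'+\lambda q_s\partial\rho)+O(t^2)$.
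\end{enumerate}
To identify the third contribution, let $M_s(z)$ be the kernel of the complex-linear derivative of $HF$ at $q_s$ with respect to the source. By \eqref{eq:master},
\begin{equation}
\langle{:}\beta(w)\gamma(z){:}\,Y\rangle=D_s\bigl[q_s(w)M_s(z)\bigr].
\end{equation}
Integration by parts then gives
\begin{equation}
D_s\int(\rho\,q_s'+\lambda q_s\partial\rho)M_s=D_s\int\rho\,\bigl[(1-\lambda)q_s'M_s-\lambda q_s\partial M_s\bigr]=\int\rho\,\langle T\,Y\rangle .
\end{equation}
Equating the two computations proves \eqref{eq:ward} in this case.

Next we allow stress tensors in $Y$. Split each of them as in \eqref{eq:T}, with $w$ and $z$ in a disc where $v$ is holomorphic, and use the case just proved. On $\beta(w)\gamma(z)$ the derivation acts by
\begin{equation}
\mathcal L=v(w)\partial_w+v(z)\partial_z+\lambda v'(w)+(1-\lambda)v'(z).
\end{equation}
It does not act on the subtracted number $1/(z-w)$. Thus
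\begin{equation}
\delta_v\,{:}\beta\gamma{:}\;=\;\mathcal L\,{:}\beta\gamma{:}+\mathcal L\frac1{z-w}.
\end{equation}
On smooth functions $\mathcal B\mathcal L=(v\partial+2v')\mathcal B$, because the two terms containing $v''$ cancel. Taylor expansion gives
\begin{equation}
\mathcal L\frac1{z-w}=\Bigl(\frac12-\lambda\Bigr)v''(w)+\Bigl(\frac13-\frac\lambda2\Bigr)v'''(w)(z-w)+O\bigl((z-w)^2\bigr),
\end{equation}
and hence
\begin{equation}
\mathcal B\mathcal L\frac1{z-w}=\Bigl[(1-\lambda)\Bigl(\frac12-\lambda\Bigr)-\Bigl(\frac13-\frac\lambda2\Bigr)\Bigr]v'''=\frac c{12}\,v''' .
\end{equation}
On a barred pair the derivation is $v(w)\partial_w+v(z)\partial_z$. This annihilates $1/(\bar z-\bar w)$ and commutes with antiholomorphic derivatives. So \eqref{eq:ward} holds for every $Y$.

Finally we read off the singularities. If $v$ vanishes near $S$, the right side of \eqref{eq:ward} is zero. Thus $\langle T(y)Y\rangle$ is holomorphic on $\Omega\setminus S$. Now let $v$ equal $(y-x)^k$ near one point $x\in S$, with $k\ge0$, and vanish near the others. By Stokes' theorem, \eqref{eq:ward} becomes
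\begin{equation}
\operatorname*{Res}_{y=x}\,(y-x)^k\langle T(y)Y\rangle=\langle\delta_vY\rangle .
\end{equation}
This determines every negative Laurent coefficient. At a zero of $q_0$ they all vanish. At an insertion they are the stated ones, apart from a residue $\partial\bar T$ at $\bar T$. Complex conjugation sends $V_p$ to $V_{-p}$ and preserves regularity, so it gives the identities for $\bar T$. In particular $\partial\bar T=0$ in correlations, which completes the proof.

Integrating these identities over nested circles about any $x\in\Omega$ shows that the modes $L_m=\oint\frac{dy}{2\pi i}(y-x)^{m+1}T(y)$ satisfy
\begin{equation}
[L_m,L_k]=(m-k)L_{m+k}+\frac c{12}m(m^2-1)\delta_{m+k,0},\qquad [L_m,\bar L_k]=0
\end{equation}
in the correlations of the theorem. As $\alpha$ decreases from $2$ to $0$, the central charge increases through every value in $(2,\infty)$.

\section{Conformal sectors of wide networks}
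\label{sec:class}

The free boson and the pole network realize local conformal maps in the same way: a family of linear observables is invariant in law. We now determine the wide networks with this property.

Let $\phi$ be a complex random distribution on $\C$. Suppose that its finite-dimensional laws are limits of those of sums $\sum_{j=1}^Nu_{N,j}$, where the neurons $u_{N,j}$ are independent and identically distributed for each $N$. The architecture, normalization and regulators may depend on $N$ arbitrarily. These laws are then infinitely divisible \cite[ch.~XVII]{Feller}, which is all we use.

Fix real weights $(h,\bar h)$. For a univalent map $\psi$ on a round disc, with any branch of $\log\psi'$, set
\begin{equation}
\psi^*u=(\psi')^h\,\overline{(\psi')^{\bar h}}\;u\circ\psi,\qquad u(\psi_*f)=(\psi^*u)(f).
\end{equation}
A \emph{conformal sector} of $\phi$ is a nonzero complex subspace $\cT\subset C_c^\infty(\C)$ with two properties.
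\begin{itemize}
\item[(S1)] If $f\in\cT$ is supported in an open disc on which $\psi$ is univalent, then $\psi_*f\in\cT$, and $\phi(\psi_*f)$ has the law of $\phi(f)$.
\item[(S2)] For $f_1,f_2\in\cT$, as $|x|\to\infty$,
\[
\E\,\ee\bigl(\phi(f_1)+\phi(f_2(\cdot-x))\bigr)\longrightarrow\E\,\ee(\phi(f_1))\;\E\,\ee(\phi(f_2)).
\]
\end{itemize}
The free boson has the sector $\partial\bar\partial C_c^\infty$. By \eqref{eq:iso}, the planar pole network has the sector $\bar\partial C_c^\infty$.

Call a random distribution \emph{ultralocal} if its values on test functions with disjoint supports are independent. Let $P=\partial\bar\partial$ if $h=\bar h=0$. Let $P=\bar\partial$ if only $\bar h$ vanishes, $P=\partial$ if only $h$ vanishes, and $P=1$ otherwise.

\begin{theorem}
\label{thm:class}
Suppose that $\phi$ has infinitely divisible finite-dimensional laws and a conformal sector of weights $(h,\bar h)$. Then $P\phi$ has the law of $P(\phi_0+\upsilon)$. Here $\upsilon$ is ultralocal, possibly correlated with $\phi_0$, and $\phi_0$ is as follows.
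\begin{itemize}
\item[(a)] For $(h,\bar h)=(0,0)$, it is a complex linear combination of two independent real free bosons. For $(1,0)$ and $(0,1)$, it is respectively $\partial$ or $\bar\partial$ of such a combination.
\item[(b)] For $(h,0)$ with $h<0$, it is a constant multiple of the planar pole network with $\alpha=2/(1-h)$. For $(0,\bar h)$ with $\bar h<0$, it is a constant multiple of the conjugate network with $\alpha=2/(1-\bar h)$.
\item[(c)] For all other weights, $\phi_0=0$.
\end{itemize}
\end{theorem}

The proof is in appendix~\ref{app:class}. The conformal images of a single test function already approximate all observables of $P\phi$. Runge's theorem and clustering then make $P\phi$ independent on disjoint discs, so each jump of the limit has its source at one point. Maps tangent to the identity exclude sources of high order, and dilations fix the tail index of those that remain.

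\section{The critical network and its amplitudes}
\label{sec:string}

\subsection{A measure on moduli space}

Take $\alpha=1$, so that $\lambda=2$ and $c=26$. The network is now a vector field. Let $\Sigma$ be a closed Riemann surface of genus $g$ with $n$ labelled points, and put $d=3g-3+n$. Choose a conformal metric and sample $w_j$ from its area measure. Sample the residue $a_j\in(T_{w_j}\Sigma)^{\otimes2}$ with uniform phase and with an independent norm of tail index one. For a quadratic differential $q$, the product $a_jq(w_j)$ is a number. The argument for \eqref{eq:F} gives
\begin{equation}
\E\,\ee(\xi(q))=e^{-\mu\|q\|},\qquad\|q\|=\int_\Sigma|q| .
\end{equation}
At fixed $\mu$ this law does not depend on the metric.

Let $Q(\Sigma)$ be the $d$-dimensional space of quadratic differentials that are holomorphic apart from at most simple poles at the marked points. By Serre duality, the sampled poles belong to a meromorphic vector field vanishing at the marked points exactly when $\xi_N$ annihilates $Q(\Sigma)$. In the limit, the obstruction is the random vector $\xi|_{Q(\Sigma)}\in Q(\Sigma)^*$. We identify $Q(\Sigma)^*$ with the tangent space to Teichm\"uller space through the pairing $\frac1\pi\int q\nu\,d^2w$ with Beltrami differentials $\nu$. This normalization matches $\bar\partial\gamma=\pi\xi$.

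The probability density of the obstruction at zero is a volume element on the tangent space. It therefore defines a canonical measure $Z_{g,n}$ on the orbifold $\mathcal M_{g,n}$. Take local holomorphic coordinates $t_i$, and let $q_p$ represent the covector $\sum_ip_i\,dt_i$. Fourier inversion gives
\begin{equation}
Z_{g,n}=\Bigl[\frac1{\pi^{2d}}\int_{\C^d}e^{-\mu\|q_p\|}\,d^{2d}p\Bigr]\,d^{2d}t,\qquad \cA_{g,n}:=\int_{\mathcal M_{g,n}}Z_{g,n}.
\label{eq:Z}
\end{equation}
We take $\cA_{g,n}$ as the definition of the string amplitude. Formally, it has $n$ insertions of the weight-$(1,1)$ operator $\delta^2(\gamma)$, and the nonzero-mode determinants have cancelled against those of the $bc$ ghosts. That interpretation is not used in the proofs.

Let $\Vol\mathcal Q_{g,n}$ be the Masur--Veech volume of the principal stratum of quadratic differentials, normalized as in \cite{AEZ,DGZZ}. The normalization is recalled in \eqref{eq:MV}. The volume is finite \cite{Masur,Veech}.

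\begin{theorem}
\label{thm:string}
For $2g+n\ge4$ and $d=3g-3+n$,
\begin{equation}
\cA_{g,n}=\frac{(2d-1)!}{2^{2g+1}\,(4g-4+n)!}\;\frac{\Vol\mathcal Q_{g,n}}{(\pi^2\mu)^{2d}} .
\label{eq:amp}
\end{equation}
\end{theorem}

By \eqref{eq:Z}, the amplitude is a Laplace transform of the symplectic volume of $T^*\mathcal M_{g,n}$. That volume is known to be proportional to the Masur--Veech measure \cite{DGZZ}. Appendix~\ref{app:periods} computes the constant and proves \eqref{eq:amp}.

The value $\Vol\mathcal Q_{0,n}=\pi^{2n-6}/2^{n-5}$ of \cite{AEZ} gives all the tree amplitudes:
\begin{equation}
\cA_{0,n}=\frac{(2n-7)!!}{(\pi\mu)^{2n-6}},\qquad n\ge4 .
\label{eq:tree}
\end{equation}
Likewise $\Vol\mathcal Q_{2,0}=\pi^6/15$ \cite{DGZZ} gives $\cA_{2,0}=1/(96\pi^6\mu^6)$. Aggarwal's asymptotic formula $\Vol\mathcal Q_{g,0}\sim\frac4\pi(8/3)^{4g-4}$ \cite{Aggarwal} implies $\cA_{g,0}=(2g)!\,e^{O(g)}$. This is the growth expected of closed-string perturbation theory.

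\subsection{The integrated vertex as a random variable}

On the sphere the tree amplitudes are ordinary moments. Pin the vector field at $0$, $1$ and $\infty$ by taking
\begin{equation}
\gamma(z)=\xi\bigl(K(z,\cdot)\bigr),\qquad K(z,w)=\frac{z(z-1)}{w(w-1)(z-w)} .
\end{equation}
This field is continuous in probability, so it has a measurable version. Regularize $\int\delta^2(\gamma(z))\,d^2z$ as
\begin{equation}
\ell_\sigma=\int_\C\frac{e^{-|\gamma(z)|^2/\sigma}}{\pi\sigma}\,d^2z .
\end{equation}
Then $\ell_\sigma$ converges as $\sigma\to0$, in $L^k$ for every finite $k$. The limit has the law of $(\mathcal N/\pi\mu)^2$, where $\mathcal N$ is a standard real Gaussian.

To prove this, use the positions $z_1,\dots,z_k$ of the unpinned points as coordinates on $\mathcal M_{0,k+3}$. A Beltrami differential $\nu$ moves $z_i$ with velocity $\frac1\pi\int K(z_i,w)\nu(w)\,d^2w$ \cite[ch.~V]{Ahlfors}. So $q_p=\sum_ip_iK(z_i,\cdot)$. Writing each Gaussian as a Fourier integral gives
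\begin{equation}
\E\prod_{i=1}^k\ell_{\sigma_i}=\frac1{\pi^{2k}}\int e^{-\mu\|q_p\|-\sum_i\sigma_i|p_i|^2}\,d^{2k}p\,d^{2k}z\;\nearrow\;\cA_{0,k+3}
\end{equation}
as the $\sigma_i$ decrease to zero. The case $k=2$ shows that $\ell_\sigma$ is Cauchy in $L^2$. The uniform moment bounds give convergence in every $L^k$. By \eqref{eq:tree} the limiting moments are $(2k-1)!!/(\pi\mu)^{2k}$, and these determine the stated law.

\section{Discussion and outlook}

A width limit of independent neurons can carry the Virasoro algebra without being Gaussian. For pole neurons, the relation $\alpha\lambda=2$ makes the area functional stationary under quasiconformal deformations. Equation~\eqref{eq:stationary} expresses this and yields the conservation of $T$. The tail index fixes the conformal weights and the central charge. The rest of the weight distribution enters only through $\mu$. Among limits with a conformal sector, theorem~\ref{thm:class} leaves only this family and the free boson with its currents, up to ultralocal and homogeneous terms.

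The ensemble is a positive probability measure, but we do not claim reflection positivity. The negative dimension of $\gamma$ points to a nonunitary theory. The Ward identities are proved in regular vertex backgrounds, and their behavior when zeros of $q_0$ collide remains to be studied. A sewing construction and a BRST complex are also open. A sewing construction might give a field-theoretic derivation of the known recursions for Masur--Veech volumes.

\appendix

\section{Area functional and readout estimates}

\subsection{Smoothness of the area}
\label{app:area}

Let $X$ be regular and let $K\subset\Omega^\circ$ be compact. We show that $A(q)$, for
\[
q=\sum_i\frac{p_i}{z_i-\cdot}+\cC f,
\]
is a smooth function of $(p_i,z_i)$ and $f\in L^\infty(K)$, near the given vertex data and $f=0$.

The map $\cC$ is bounded from $L^\infty(K)$ to bounded functions, and its values are holomorphic off $K$. Around the zeros and poles of $q_0$ in $\Omega$, choose disjoint closed discs in $\Omega\setminus K$. In each disc choose a smooth cutoff $\chi$ equal to one near the center. On the part of $\overline\Omega$ left over by these cutoffs, $|q|$ is bounded above and below. That part of $A$ is smooth.

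In each disc, $q(w)=(w-x)^{\pm1}u(w)$ with $u$ holomorphic and nonvanishing. The zero or pole is simple, so $x$ and $u$ depend holomorphically on the data. After a shift of $w$, the contribution of the disc is
\begin{equation}
\int|w|^{\pm\alpha}\,\chi(w+x)\,|u(w+x)|^\alpha\,d^2w .
\end{equation}
The singular factor is integrable and independent of the data. This proves smoothness.

Now let the $f_j$ be supported in small disjoint closed discs in $\Omega^\circ$. Consider a derivative of $A(q_s)$ that is of first order in each of several $s_j$ or $\bar s_j$. It is multilinear in the functions $\cC f_j$ or their conjugates. Split $A$ using cutoffs $\chi_j\in C_c^\infty(\Omega^\circ)$ with disjoint supports, each equal to one near the $j$th disc.

On the remaining part, $\cC f_j$ is a superposition of the functions $1/(y_j-\cdot)$. There they depend smoothly on $y_j$ in the supremum norm, so the preceding argument gives a smooth kernel. On the support of $\chi_j$, the kernel has the form $\int\Psi(w)(y_j-w)^{-1}d^2w$, or its conjugate. Here $\Psi$ is smooth and compactly supported in $w$, and smooth in the other points and the vertex data. Such a convolution is smooth. Derivatives of $F$ are $F$ times polynomials in these derivatives, so they too have smooth kernels at distinct points.

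\subsection{The ordered limits}
\label{app:readout}

Each readout is a bounded continuous function of finitely many variables $\xi_N(q)$ with $q\in L^\alpha(\Omega)$. The width limit in \eqref{eq:limits} therefore follows from \eqref{eq:F}.

For small $\epsilon$ the discs in \eqref{eq:beta} are disjoint, and \eqref{eq:F} gives
\begin{equation}
G_\epsilon(s):=\E\Bigl[\ee(\xi(q_s))\prod_k\beta^\epsilon(w_k)\prod_l\overline{\beta^\epsilon(w_l')}\Bigr]=F(q_s)\prod_kr_\epsilon(w_k)\prod_l\bigl(-\overline{r_\epsilon(w_l')}\bigr),
\end{equation}
where
\begin{equation}
r_\epsilon(w)=-\frac{\lambda e^{\pi\mu}}{\pi\mu}\int_0^{2\pi}\frac{d\theta}{2\pi}\,b_\theta\exp\Bigl[-\mu\int_{B(w,\epsilon)}\bigl(|q_s+b_\theta|^\alpha-|q_s|^\alpha\bigr)\Bigr].
\end{equation}
The sign of the conjugate factors comes from the substitution $\theta\mapsto\theta+\pi$. We have $\epsilon^2|b_\theta|^\alpha=1$, and $q_s$ is holomorphic in the disc. The mean value property gives
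\begin{equation}
\int_{B(w,\epsilon)}|q_s+b_\theta|^\alpha=\pi+\frac\pi\lambda\Bigl(\frac{q_s(w)}{b_\theta}+\frac{\overline{q_s(w)}}{\bar b_\theta}\Bigr)+O(\epsilon^{2\lambda}).
\end{equation}
The term $\int_B|q_s|^\alpha$ is $O(\epsilon^2)$ and does not depend on $\theta$. The angular integral therefore yields $r_\epsilon(w)=q_s(w)+O(\epsilon^\lambda+\epsilon^2)$. These estimates hold with all $s$-derivatives near $s=0$. Hence $G_\epsilon\to(HF)(q_s)$ smoothly there.

Inserting $\exp(-\sigma\sum_j|\gamma(f_j)|^2)$ convolves $G_\epsilon$ with a Gaussian approximate identity in $s$. Applying $D_s$ to the result produces the readouts $\gamma^\sigma(f_j)$ and their conjugates. The function $G_\epsilon$ is bounded, and is smooth near zero. So these derivatives tend to $D_sG_\epsilon$ as $\sigma\to0$. Letting $\epsilon\to0$ proves \eqref{eq:master}.

\section{Classification of conformal sectors}
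\label{app:class}

\subsection{The field equation}

We use an elementary case of the theory of jet modules \cite{Rudakov}. Let $E_{jk}(u)$ be the coefficient of $z^j\bar z^k$ in the Taylor series of $u$ at zero. For $n\ge1$, put $U_n=z^{n+1}\partial+h(n+1)z^n$, and define $\bar U_n$ similarly with $\bar h$. The flows of $z^{n+1}\partial$ and $iz^{n+1}\partial$ act on functions of weights $(h,\bar h)$ with generators $U_n+\bar U_n$ and $i(U_n-\bar U_n)$. We have
\begin{equation}
E_{jk}\circ U_n=\bigl(j-n+h(n+1)\bigr)E_{j-n,k},
\end{equation}
which is zero for $n>j$. Set $j_0=1$ if $h=0$, and $j_0=0$ otherwise. For $j>j_0$ it follows that
\begin{equation}
E_{jk}\circ U_{j-j_0}\in\C^\times E_{j_0k},\qquad E_{j'k}\circ U_{j-j_0}=0\quad(j'<j).
\label{eq:lower}
\end{equation}
The same holds in the second index, with $k_0$ defined from $\bar h$. Note that $P=\partial^{j_0}\bar\partial^{k_0}$.

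Let $D$ be a disc, and let $u\in\mathcal D'(D)$ annihilate $\cT\cap C_c^\infty(D)$. We claim that $Pu=0$. Since $\cT$ is translation invariant, we may mollify, shrink $D$ slightly, and assume that $u$ is smooth. Choose a nonzero $f\in\cT$. Some moment $\int z^j\bar z^kf$ is nonzero. Let $\psi$ be a conformal germ at zero with $\psi(0)\in D$. For small $t\ne0$, apply (S1) to $z\mapsto\psi(tz)$. This gives
\[
\int(\psi^*u)(tz)\,f(z)\,d^2z=0 .
\]
The coefficient of $t^j\bar t^k$ shows that $E_{jk}(\psi^*u)=0$.

The Taylor functionals that annihilate every $\psi^*u$ form a complex vector space. Differentiation along the flows above shows that it is stable under composition with $U_n$ and $\bar U_n$. By \eqref{eq:lower}, it contains some $E_{j'k'}$ with $j'\le j_0$ and $k'\le k_0$. Taking $\psi$ to be a translation gives $Pu=0$.

By the Hahn--Banach theorem, each element of $PC_c^\infty(D)$ is a limit of elements of $\cT$, in the Fr\'echet space of smooth functions supported in $\overline D$. Invariance in law passes to these limits; for a given test function we use a slightly smaller disc containing its support. Property (S2) also passes to the limits, since translation invariance makes the approximation error uniform in $x$.

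The operator $P$ commutes with conformal pullback, with each vanishing weight replaced by one. Hence $\eta=P\phi$ satisfies (S1) and (S2) on all of $C_c^\infty(\C)$. Its test functions have weights $(\kappa,\bar\kappa)$, where $\kappa=1-h$ if $h\ne0$ and $\kappa=0$ if $h=0$, and similarly for $\bar\kappa$. In particular $\kappa\ne1$.

\subsection{Independence on disjoint discs}

Let $f_1,f_2$ be supported in disjoint closed discs $B_1,B_2$. Let $x$ be the unit vector pointing from the first center to the second. We show that the law of $\eta(f_1+f_2(\cdot-sx))$ does not depend on $s\ge0$. The approximation of a motion by polynomial flows is borrowed from Anders\'en--Lempert theory \cite{AL}.

The discs remain disjoint during the motion, so it suffices to treat small $|s|$. Enlarge them slightly to disjoint closed discs $B_1',B_2'$. Runge's theorem gives polynomials $v_k$ converging uniformly to $0$ on $B_1'$ and to $x$ on $B_2'$. For $|s|$ small and all large $k$, the time-$s$ flow $\psi_k$ of $v_k$ is defined near $B_1\cup B_2$, with trajectories in $B_1'\cup B_2'$. With the continuous choice of branch,
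\[
(\psi_k)_*(f_1+f_2)\to f_1+f_2(\cdot-sx)\quad\text{in }C_c^\infty .
\]
For fixed $k$, the flow over a sufficiently short time is univalent on a large disc containing $B_1'\cup B_2'$. Applying (S1) in finitely many such steps shows that $(\psi_k)_*$ preserves the law. Now let $k\to\infty$.

Sending $s\to\infty$ and using (S2), with arbitrary complex multiples of $f_1$ and $f_2$, proves that $\eta(f_1)$ and $\eta(f_2)$ are independent.

\subsection{Gaussian and jump components}

By Minlos' theorem applied to roots of the characteristic functional, $\eta$ is infinitely divisible as a random distribution. We use the L\'evy--Khintchine theorem on $\mathcal D'$ \cite{Fernique,FM}. It provides a continuous nonnegative real quadratic form $Q$ and a $\sigma$-finite measure $\nu$ on $\mathcal D'\setminus\{0\}$. They induce the Gaussian covariance and the L\'evy measure of every finite-dimensional marginal. They are unique, and they determine the law up to a deterministic shift. By uniqueness, both inherit the conformal invariance.

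Independence implies that $Q$ has no cross terms between disjoint discs. Its kernel is thus supported on the diagonal. By translation invariance, $Q$ is given by a differential operator with constant coefficients. Independence also gives $\nu\{u(f_1)\ne0,\ u(f_2)\neq0\}=0$. Use countably many discs and dense families of test functions in them. It follows that $\nu$-almost every $u$ is supported at a single point $w$:
\begin{equation}
u(f)=\ell\bigl(f(w+\cdot)\bigr),\qquad\ell=\sum_{j,k}\ell_{jk}E_{jk}\quad\text{(a finite sum)}.
\end{equation}
So $\eta$ is ultralocal, which proves the theorem when $P=1$. After conjugating if necessary, we may assume from now on that $\bar h=0$, so that $\bar\kappa=0$.

\paragraph{The Gaussian part.}
If $\kappa=0$, invariance under rotations and dilations forces
\[
Q(f)=\sum_{a,b}C_{ab}\int\nabla f_a\cdot\nabla f_b,
\]
where $f_a$ are the real and imaginary parts of $f$ and $C$ is positive semidefinite. This is the covariance of $\partial\bar\partial$ applied to a complex combination of two real free bosons.

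If $\kappa\ne0$, consider the Hermitian form $Q(f)+Q(if)=\int\bar f\,Rf$. Suppose that it is nonzero. Rotations and dilations force $R$ to be a multiple of $(\partial\bar\partial)^j$ with $j=1-\kappa$. Since $\kappa\neq0,1$, we have $j\ge2$. Invariance of the polarized form gives
\[
\overline{(\psi')^\kappa}\,R(\psi^*f)=|\psi'|^2\,(Rf)\circ\psi .
\]
Evaluate at zero, for $\psi$ tangent to the identity. Then $E_{jj}\circ U_n=0$ for all $n\ge1$, where $U_n$ now has weight $\kappa$. This contradicts \eqref{eq:lower}. The Hermitian form vanishes, and so $Q=0$ by positivity.

\paragraph{The jump part.}
The order of $\ell$ is conformally invariant. We may therefore restrict $\nu$ to orders at most $J$, for an arbitrary $J$, so that $\ell$ lies in a finite-dimensional space. Let $m$ be the image of $\nu$ under $u\mapsto\ell$, restricted to $w\in[0,1)^2$. Choose test functions equal to the monomials $z^j\bar z^k$ near this square. Their values under $u$ are related to the $\ell_{jk}$ by a triangular matrix that is bounded, with bounded inverse. Hence
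\begin{equation}
\int\min(1,|\ell|^2)\,dm<\infty .
\label{eq:levy}
\end{equation}
Translation invariance gives $\nu=d^2w\otimes m$.

A univalent map sends $(w,\ell)$ to $(\psi(w),M_\psi(w)\ell)$, where $M_\psi(w)$ is linear, invertible and continuous in $w$. Invariance of $\nu$ gives
\begin{equation}
M_\psi(w)_*m=|\psi'(w)|^2\,m
\label{eq:minv}
\end{equation}
for almost every $w$. Testing against bounded continuous functions that vanish near zero extends this to every $w$.

Let $\psi$ be the time-one flow of $z^{n+1}\partial$ or $iz^{n+1}\partial$ near zero, with $n\ge1$. Then $M=M_\psi(0)$ is the exponential of a nilpotent map, and it preserves $m$. If $M\ell\ne\ell$, then $M^k\ell$ is a nonconstant polynomial in $k$, so it tends to infinity. Fatou's lemma gives, for every $r>0$,
\begin{equation}
m\{M\ell\ne\ell\}\le\liminf_k m\{|M^k\ell|>r\}=m\{|\ell|>r\}.
\end{equation}
The right side tends to zero as $r\to\infty$. So almost every $\ell$ is annihilated by all $U_n$ and $\bar U_n$. Apply \eqref{eq:lower} to the largest index that occurs in $\ell$. Only $\ell_{00}$ and $\ell_{01}$ survive if $\kappa\ne0$. If $\kappa=0$, then $\ell_{10}$ and $\ell_{11}$ are also allowed. This conclusion is independent of $J$.

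For $\psi(z)=tz$, the coefficient $\ell_{jk}$ is multiplied by $t^{\kappa+j}\bar t^{\,k}$. Put $e=\kappa+j+k$ and $n(r)=m\{|\ell_{jk}|>r\}$. Equation~\eqref{eq:minv} becomes
\begin{equation}
n\bigl(r|t|^{-e}\bigr)=|t|^2\,n(r).
\end{equation}
If $e\le0$, then $n=0$, since $n$ is finite and nonincreasing. If $e>0$, then $n(r)=Cr^{-2/e}$, and \eqref{eq:levy} allows $C\ne0$ only when $e>1$.

Let $(\xi_{jk})$ be a vector-valued L\'evy white noise with L\'evy measure $m$ and no Gaussian part. If $\kappa=0$, that is, if $h\in\{0,1\}$, only $\ell_{11}$ survives. The jump part of $\eta$ is then $\partial\bar\partial\xi_{11}$, which is $P$ applied to an ultralocal field. Together with the Gaussian part, this gives case (a).

If $\kappa\ne0$, then $P=\bar\partial$, and the jump part is $\xi_{00}-\bar\partial\xi_{01}$. The second term is $P$ applied to an ultralocal field. The first has jumps only if $\kappa>1$, that is, if $h<0$. Its L\'evy measure then has tail index $2/\kappa$. It is isotropic, by \eqref{eq:minv} with $|t|=1$. Up to a constant drift, $\xi_{00}$ is therefore a multiple of $\bar\partial\gamma$ with $\lambda=\kappa=1-h$. This gives cases (b) and (c).

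Finally, $P$ is surjective on $\mathcal D'(\C)$, so any deterministic shift can be absorbed in $\upsilon$. This proves theorem~\ref{thm:class}.

\section{Period coordinates and the amplitude}
\label{app:periods}

Let $2g+n\ge4$. Almost every $(\Sigma,q)\in T^*\mathcal M_{g,n}$ has $4g-4+n$ simple zeros and a simple pole at each marked point. On the double cover $\widehat\Sigma$ branched at these points, $\omega=\sqrt q$ is a holomorphic one-form. The anti-invariant lattice $H_1^-(\widehat\Sigma,\mathbb Z)$ has rank $2d$. It has a basis $(\mathsf a_j,\mathsf b_j)$ whose only nonzero intersections are $\mathsf a_j\cdot\mathsf b_j=k_j$. Exactly $g$ of the $k_j$ equal $2$, and the others equal $1$; this is the type of the Prym polarization \cite{Mumford}.

The periods $(x_j,y_j)$ of $\omega$ over this basis are local coordinates. Write $\vol$ for their Lebesgue measure, regarded as an orbifold measure. The normalization of \cite[sections 1.2 and 2.1]{DGZZ}, in which zeros are labelled, is
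\begin{equation}
\Vol\mathcal Q_{g,n}=4d\,(4g-4+n)!\;\vol\{\|q\|\le1/2\}.
\label{eq:MV}
\end{equation}

Consider a smooth path $(\Sigma_s,q_s)$. Trivialize it by diffeomorphisms that identify $q_s$ with $q$ near the zeros and poles. This is possible because the local normal forms are $w\,dw^2$ and $dw^2/w$. Let $\nu$ be the infinitesimal Beltrami differential. On the cover, $\dot\omega$ is a closed anti-invariant form with $(0,1)$-part $\nu\omega$. The Riemann bilinear relation gives
\begin{equation}
\sum_j\frac{x_j\dot y_j-y_j\dot x_j}{k_j}=\int_{\widehat\Sigma}\omega\wedge\dot\omega=-4i\int_\Sigma q\nu\,d^2w=-4\pi i\sum_ip_i\dot t_i .
\end{equation}
This is an identity of one-forms. Its exterior derivative is
\begin{equation}
\sum_j\frac{dx_j\wedge dy_j}{k_j}=-2\pi i\sum_idp_i\wedge dt_i .
\end{equation}
Take the top exterior power and then the squared modulus. Since $\prod_jk_j=2^g$,
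\begin{equation}
d\vol=4^g(2\pi)^{2d}\,d^{2d}p\,d^{2d}t .
\end{equation}
The area is quadratic in the $4d$ real period coordinates. Hence $\vol\{\|q\|\le r\}=(2r)^{2d}\vol\{\|q\|\le1/2\}$. Substitution in \eqref{eq:Z} gives
\begin{equation}
\cA_{g,n}=\frac1{\pi^{2d}\,4^g(2\pi)^{2d}}\int e^{-\mu\|q\|}\,d\vol=\frac{(2d)!}{4^g(\pi^2\mu)^{2d}}\,\vol\{\|q\|\le1/2\}.
\end{equation}
With \eqref{eq:MV}, this is \eqref{eq:amp}.

\end{document}
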